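# The Hardest Intersection-Closed Concept Classes for the Closure Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Auer and Ortner proved a PAC bound of optimal order for intersection-closed classes with *homogeneous spans*, and exhibited a class on four points that has none. We ask whether such classes are really harder for the closure algorithm, and which classes are the hardest. Suppose that the class has VC-dimension $d$ and that the algorithm is trained on a random part of a given set of examples. We show that it makes $r$ or more mistakes with probability at most $P(H<d)+\frac{d}{d+1}P(H=d)$, where $H$ counts the training examples among $r+d$ fixed examples. Apart from trivial cases, the bound is attained if and only if a Steiner system $S(r-1,r,r+d)$ exists, and the four-point class is an extremal example. In the PAC model the worst failure probability is therefore a binomial tail whose last term has coefficient $1-\Theta(1/d)$. With homogeneous spans this term is absent. This determines the worst-case sample complexity of the closure algorithm to within $1+O(\frac1{d\varepsilon})$ examples.

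## 1 Introduction

A PAC bound says how many random examples an algorithm needs to reach error at most $\varepsilon$ with probability at least $1-\delta$. For intersection-closed classes the standard learner is the *closure algorithm*, which predicts with the intersection of all concepts containing the positive examples [12]. Auer and Ortner [2] showed that it needs only $O(\frac1\varepsilon(d\log d+\log\frac1\delta))$ examples in VC-dimension $d$, and only $O(\frac1\varepsilon(d+\log\frac1\delta))$ if the class has homogeneous spans. Darnstädt [7] and Hanneke [11] obtained the second bound without that assumption. Better constants follow from results on stable compression schemes [4, 6]. The sharpest one we know, due to Campi and Garatti [6], gives a sample size of $\frac1\varepsilon\big(d+\log\frac1\delta+O(\sqrt{d\log(2d/\delta)})\big)$.

These results leave the impression that homogeneity was only a device in a proof, and that the four-point class of [2, Example 2] was only an obstacle to that proof. In this paper we show that this class is a worst case for the algorithm, and that it belongs to an infinite family of worst cases given by Steiner systems. Our main result (Section 3) bounds the whole distribution of the number of mistakes when a set of examples is split at random into training and test examples, and characterizes equality. For every number $r$ of mistakes there are infinitely many $d$ for which the bound is exact at all sample sizes.

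In Section 4 we pass to the PAC model. With $Z$ binomial with parameters $m$ and $\varepsilon$, the worst probability of an error above $\varepsilon$ after $m$ examples is
$$P(Z<d)+c\,P(Z=d),\qquad\text{where}\quad 1-\frac{6.239}{d+1}\le c\le 1-\frac1{d+1}.$$
For classes with homogeneous spans one has $c=0$. Thus giving up homogeneity costs almost exactly one unit of VC-dimension. We do not determine $c=c(d,m,\varepsilon)$ exactly, and we show that doing so would settle Turán's problem for $d$-uniform cliques on $d+1$ vertices.

The closest combinatorial work is by Frankl and Pach [8]; see also Füredi and Tuza [9]. Their problem on disjointly representable sets is equivalent to the case in which there are just $r$ test examples and all are misclassified. For that case they proved our bound with $1$ in place of $\frac d{d+1}$, and the exact answer is known for $d=2$ and for $r=2$. Our examples use their construction. The tail $P(H\le d)$ also appears in the upper bound theorem of Eckhoff and Kalai for convex sets (see [1]).

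## 2 Preliminaries

We write $Y+x$ for $Y\cup\{x\}$ and $Y-x$ for $Y\setminus\{x\}$. Logarithms are natural, and $d,r\ge1$ are integers.

### 2.1 Closures and Extreme Points

A class $\mathcal C\subseteq2^X$ is *intersection-closed* if it contains the intersection of any two of its members. The *closure* $\operatorname{clos}(Y)$ is the intersection of all concepts containing $Y$. A subset of $Y$ with the same closure as $Y$ is a *spanning set* of $Y$. The set of *extreme points* of $Y$ is
$$\operatorname{ext}(Y):=\{y\in Y: y\notin\operatorname{clos}(Y-y)\}.$$
Removing a point that is not extreme leaves the closure unchanged. The following facts are standard (cf. [12]).

**Proposition 1** *Let $V$ be finite, and let $\mathcal K\subseteq 2^V$ be intersection-closed, of VC-dimension at most $d$, with $V\in\mathcal K$.*

*(a) Every $(d+1)$-set $U$ contains a point $u\in\operatorname{clos}(U-u)$. Hence minimal spanning sets have at most $d$ elements.*

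*(b) $|\operatorname{ext}(Y)|\le d$, and if equality holds then $\operatorname{ext}(Y)$ spans $Y$.*

*(c) If $Y'\subseteq Y$, then $\operatorname{ext}(Y)\cap Y'\subseteq\operatorname{ext}(Y')$.*

*Proof* If (a) failed for $U$, then $V$ and the intersections of the sets $\operatorname{clos}(U-u)$ would shatter $U$. Part (b) holds because $\operatorname{ext}(Y)$ lies in every spanning set of $Y$. Part (c) follows from the monotonicity of the closure. $\square$

### 2.2 Learning

Let $\mathcal C$ be intersection-closed and of VC-dimension at most $d$, and let $C\in\mathcal C$ be the target. The hypothesis of the closure algorithm is the closure of the positive training examples. It is contained in $C$, so it errs only on positive examples.

Fix examples $x_1,\dots,x_n$, with repetitions allowed, and let $V:=\{1,\dots,n\}$ be the set of their positions. In a *random split* the algorithm is trained on a uniformly random $m$-subset $Y\subseteq V$, and its mistakes on all $n$ examples are counted. For $D\in\mathcal C$ put
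$$K_D:=\{i\in V: x_i\in D\text{ or }x_i\notin C\}.$$
The class $\mathcal K:=\{K_D:D\in\mathcal C\}$ is intersection-closed and contains $K_C=V$. Its VC-dimension is at most $d$, since a shattered set of positions carries distinct positive examples that are shattered by $\mathcal C$. Moreover, $Y\subseteq K_D$ holds exactly when $D$ contains the positive training examples. Hence the closure of $Y$ with respect to $\mathcal K$ is the set of correctly classified positions.

Adapting a term of [2], we call the complements of the members of $\mathcal K$ *witnesses*. They are the possible sets of mistakes.

### 2.3 Steiner Systems and Turán Densities

A *Steiner system* $S(r-1,r,r+d)$ on an $(r+d)$-set $W$ is a family of $r$-subsets, called *blocks*, such that each $(r-1)$-subset of $W$ lies in exactly one block. The other $r$-subsets of $W$ are the *non-blocks*. Each $(r-1)$-set lies in $d+1$ sets of size $r$, so the blocks form a fraction $\frac1{d+1}$ of all $r$-sets.

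By Keevash's theorem [14], such a system exists for fixed $r$ and all sufficiently large $d$ such that $k$ divides $\binom{d+k}{k-1}$ for $k=1,\dots,r$. Since $k\binom{d+k}{k}=(d+1)\binom{d+k}{k-1}$, this condition holds whenever $d+1$ is coprime to $r!$.

A family $\mathcal G$ of $d$-sets is *clique-free* if no $(d+1)$-set has all its $d$-subsets in $\mathcal G$. Let $\operatorname{ex}(v,d)$ be the largest size of such a family on $v$ points. The *Turán density* is $\pi_d:=\lim_{v\to\infty}\operatorname{ex}(v,d)/\binom vd$. It is positive for $d\ge2$, Mantel's theorem gives $\pi_2=\frac12$, and Pikhurko [15, Theorem 1.1] proved that
$$\pi_d\ge1-\frac{6.239}{d+1}\qquad\text{for all }d.\tag{1}$$

## 3 A Sharp Bound for Random Splits

**Theorem 1** *Let $\mathcal C$ be an intersection-closed class of VC-dimension at most $d$. Let $n\ge r+d$ examples be labelled by a concept of $\mathcal C$, and train the closure algorithm on a random $m$-subset of them. Then*
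$$P(\text{at least }r\text{ mistakes})\ \le\ P(H<d)+\frac d{d+1}\,P(H=d),\tag{2}$$
*where $H$ is hypergeometric with $P(H=k)=\binom{r+d}{k}\binom{n-r-d}{m-k}\big/\binom nm$.*

*For $d\le m\le n-r$, equality holds if and only if the witnesses of size $r$ are the non-blocks of a Steiner system $S(r-1,r,r+d)$ on $r+d$ of the positions. Every such Steiner system arises in this way.*

Outside the range $d\le m\le n-r$ the right side of (2) is $1$ or $0$.

### 3.1 Classes from Steiner Systems

Let $W\subseteq X$ be finite with $|W|>d$, and let $\mathcal G$ be a clique-free family of $d$-subsets of $W$. Following the construction of [8], let $\mathcal C_{\mathcal G}$ consist of the sets $A\cup(X\setminus W)$ with $A\subseteq W$ and
$$|A|<d,\qquad A\in\mathcal G,\qquad\text{or}\qquad A=W.$$
This class is intersection-closed. A shattered $(d+1)$-set would lie in $W$ and have all its $d$-subsets in $\mathcal G$, so none exists. Every $d$-subset of $W$ is shattered, so the VC-dimension is $d$.

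Given a Steiner system $S(r-1,r,r+d)$ on $W$, let $\mathcal G$ consist of the complements in $W$ of the non-blocks. This family is clique-free, because every $(r-1)$-set lies in a block. Take $X$ as the target and each point of $X$ once as an example. Then the witnesses of size $r$ are exactly the non-blocks. This proves the last sentence of Theorem 1.

*Example 1* For $r=d=2$, the blocks $\{1,4\}$ and $\{2,3\}$ give $\mathcal G=\{\{1,2\},\{1,3\},\{2,4\},\{3,4\}\}$. With $X=W$, the class $\mathcal C_{\mathcal G}$ is the class without homogeneous spans of [2, Example 2].

**Proposition 2** *If the witnesses of size $r$ are the non-blocks of a Steiner system $S(r-1,r,r+d)$ on $W\subseteq V$, then the left side of (2) is at least the right side.*

*Proof* A witness that is disjoint from the training set $Y$ is misclassified entirely. If $|Y\cap W|<d$, then $W\setminus Y$ contains two $r$-sets with $r-1$ common points, and one of them is a non-block. Given $|Y\cap W|=d$, the set $W\setminus Y$ is a uniformly random $r$-subset of $W$, hence a non-block with probability $\frac d{d+1}$. $\square$

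### 3.2 Proof of the Inequality

We work with the class $\mathcal K$ on $V$. Call $Y\subseteq V$ *bad* if $|V\setminus\operatorname{clos}(Y)|\ge r$. Subsets of bad sets are bad, and badness depends only on the closure. In particular, maximal bad sets belong to $\mathcal K$. We may assume that $\emptyset$ is bad, since otherwise the left side of (2) is $0$. For bad $Y$ let
$$J(Y):=\{x\in V: Y+x\text{ is not bad}\}.$$

Order $V$ uniformly at random, and let $T$ be the length of the longest bad initial segment. The left side of (2) equals $P(T\ge m)$, and
$$P(T=i)=\frac{p_i}{(n-i)\binom ni},\qquad\text{where}\quad p_i:=\sum_{Y\text{ bad},\ |Y|=i}|J(Y)|.\tag{3}$$
We shall show that $p_{i+1}/p_i$ is at most its value for a Steiner system. To this end we divide each bad set among the maximal bad sets above it, and bound the growth of each share separately.

The division uses a random greedy completion. Starting from a bad set $Y$, scan $V$ in a fresh random order, and add each point whose addition keeps the set bad. The result is a maximal bad set. Let $w_M(Y)$ be the probability that the result is $M$. For a maximal bad set $M$, a point $x\notin M$ and $Y\subseteq M$ put
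$$f_{M,x}(Y):=\begin{cases}w_M(Y)&\text{if }x\in J(Y),\\0&\text{otherwise.}\end{cases}$$
The weights $w_M(Y)$ over $M\supseteq Y$ add up to $1$, and $J(Y)$ is disjoint from each such $M$. Therefore
$$p_i=\sum_M\ \sum_{x\notin M}\ \sum_{Y\subseteq M,\ |Y|=i}f_{M,x}(Y).\tag{4}$$

**Lemma 1** *Let $f=f_{M,x}$ and $\lambda=|V\setminus M|-1$. Then:*

*(i) $f$ is nondecreasing under inclusion, and $f(Y)$ depends only on $\operatorname{clos}(Y)$.*

*(ii) If $f(Y)>0$, then $\sum_{b\in M\setminus Y}\big(f(Y+b)-f(Y)\big)\le\lambda f(Y)$.*

*(iii) If $|B|=d$ and $f(B)>0$, then $f(B-b)>0$ for some $b\in B$.*

*Proof* Let $Y\subseteq M$. As long as no point outside $M$ has been accepted, every scanned point of $M$ is accepted. So the completion of $Y$ is $M$ if and only if, for every $u\notin M$, the set
$$Y\cup\{y\in M: y\text{ is scanned before }u\}\cup\{u\}$$
is not bad. This event grows with $Y$ and depends only on $\operatorname{clos}(Y)$. The same is true of the condition $x\in J(Y)$, which proves (i). The event occurs whenever $M$ is scanned first, so $w_M(Y)>0$ for all $Y\subseteq M$.

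For (ii) we may assume $Y\ne M$. Only points of $F:=V\setminus(Y\cup J(Y))$ can be added to $Y$. The first point of $F$ is accepted, and the others follow in uniformly random order. Hence
$$|F|\,w_M(Y)=\sum_{b\in M\setminus Y}w_M(Y+b).$$
Since $|F|=|M\setminus Y|+|V\setminus M|-|J(Y)|$, this reads
$$\sum_{b\in M\setminus Y}\big(w_M(Y+b)-w_M(Y)\big)=\big(|V\setminus M|-|J(Y)|\big)\,w_M(Y).$$
If $f(Y)>0$, then $|J(Y)|\ge1$, and $f$ agrees with $w_M$ on all sets between $Y$ and $M$. This gives (ii).

For (iii) apply Proposition 1(a) to $B+x$. As $\operatorname{clos}(B)\subseteq M$, the redundant point is not $x$, so it is some $b\in B$. Then $B-b+x$ has the same closure as $B+x$ and is not bad. Thus $f(B-b)=w_M(B-b)>0$. $\square$

The next lemma is the main step. Its first inequality counts extreme points, as in the sampling lemma of Gärtner and Welzl [10]. The other two control the sets that have the full number $d$ of extreme points.

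**Lemma 2** *Let $M\subseteq V$ and $\lambda\ge0$, and let $f:2^M\to[0,\infty)$ satisfy (i)–(iii). Put $a_i:=\sum_{|Y|=i}f(Y)$ and $L:=|M|-d+1$. For $d-1\le i<|M|$ and $j:=i-d+1$,*
$$(j+1)\,a_{i+1}\ \le\ (L-j)\,\frac{L+\lambda(j+1)}{L+\lambda j}\;a_i .$$

*Proof* Note that $L-j=|M|-i>0$. If $|\operatorname{ext}(Y)|=d$, define the *excess* of $Y$ as
$$\omega(Y):=\max\Big\{0,\ f(Y)-\sum_{z\in\operatorname{ext}(Y)}f(Y-z)\Big\}.$$
Otherwise put $\omega(Y):=0$. Let $\Omega_i:=\sum_{|Y|=i}\omega(Y)$. We prove three inequalities:
$$(j+1)\,a_{i+1}\le(L-j)\,a_i+\Omega_{i+1},\tag{5}$$
$$j\,\Omega_{i+1}\le(L-j)\,\Omega_i,\tag{6}$$
$$\Omega_{i+1}+(\lambda+1)\,\Omega_i\le\lambda\,a_i.\tag{7}$$
Inequalities (6) and (7) give $\Omega_{i+1}\le\frac{\lambda(L-j)}{L+\lambda j}a_i$. Inserting this into (5) yields the lemma.

*Proof of (5).* Let $|Y|=i+1$ and $k=|\operatorname{ext}(Y)|$. By (i),
$$\sum_{y\in Y}f(Y-y)=(i+1-k)f(Y)+\sum_{z\in\operatorname{ext}(Y)}f(Y-z).$$
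For $k<d$ this is at least $(j+1)f(Y)$. For $k=d$ it is at least $(j+1)f(Y)-\omega(Y)$. Summed over all $Y$, the left side is $(L-j)a_i$.

*Proof of (6).* Let $|Y|=i+1$ and $\omega(Y)>0$, and let $y$ be one of the $j$ points of $Y$ that are not extreme. By Proposition 1(b) and (c), $\operatorname{ext}(Y-y)=\operatorname{ext}(Y)$. By (i), $f(Y-y)=f(Y)$ and $f(Y-y-z)\le f(Y-z)$ for each extreme point $z$. Hence $\omega(Y-y)\ge\omega(Y)$. Each $i$-set arises as $Y-y$ at most $L-j$ times.

*Proof of (7).* Suppose $\omega(Y)>0$ and let $B=\operatorname{ext}(Y)$. Then $B$ spans $Y$, so $f(B)=f(Y)>0$. By (iii) we can fix $b\in B$ with $f(B-b)>0$. We call $Y$ a *child* of $Y-b$. Note that
$$f(Y-b)>0\qquad\text{and}\qquad\omega(Y)\le f(Y)-f(Y-b).\tag{8}$$
It suffices to show that every $i$-set $A\subseteq M$ satisfies
$$\sum_{Y\text{ child of }A}\omega(Y)\ \le\ \lambda f(A)-(\lambda+1)\,\omega(A).\tag{9}$$
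If $f(A)=0$, both sides vanish. If $f(A)>0$ and $\omega(A)=0$, then (9) follows from (8) and (ii), all terms in (ii) being nonnegative.

Now let $\omega(A)>0$. The set $U:=\{z\in\operatorname{ext}(A):f(A-z)>0\}$ is nonempty, by (8) applied to $A$. Consider a child $A+b$, and let $B=\operatorname{ext}(A+b)$. By Proposition 1(c), $\operatorname{ext}(A)=B-b+z$ for a unique $z\in A\setminus B$. We say that $b$ *replaces* $z$. We have $z\in U$, because $f(A-z)\ge f(B-b)>0$. Since $z$ is not extreme in $A+b$,
$$\omega(A+b)\le f(A+b)-f(A)\le f(A-z+b)-f(A-z).$$

Fix $z\in U$ and apply (ii) to $A-z$. Keep only the terms of the points $b$ that replace $z$ and the term of $z$ itself. The latter is $f(A)-f(A-z)\ge\omega(A)$. Thus
$$\omega(A)+\sum_{b\text{ replaces }z}\omega(A+b)\le\lambda f(A-z).$$
Summing over the nonempty set $U$ gives
$$\omega(A)+\sum_{Y\text{ child of }A}\omega(Y)\le\lambda\sum_{z\in\operatorname{ext}(A)}f(A-z)=\lambda\big(f(A)-\omega(A)\big),$$
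which is (9). $\square$

We compare $T$ with the following random variable $T^*$. Fix an $(r+d)$-set $W\subseteq V$, and order $V$ at random. With probability $\frac1{d+1}$ let $T^*+1$ be the place of the $d$-th point of $W$ in the order. With probability $\frac d{d+1}$ let it be the place of the $(d+1)$-st point of $W$. Then $P(T^*\ge m)$ is the right side of (2).

**Lemma 3** *The ratio $q_i:=P(T=i)/P(T^*=i)$ is nonincreasing for $d-1\le i\le n-r$.*

*Proof* Put $j=i-d+1$, $L_0=n-r-d+1$ and $\lambda_0=r-1$. Define $p_i^*$ by $P(T^*=i)=p^*_i/\big((n-i)\binom ni\big)$. Using $(r+1)\binom{r+d}{d-1}=d\binom{r+d}d$, we find
$$\begin{aligned}p_i^*&=\frac{r+1}{d+1}\binom{r+d}{d-1}\binom{L_0-1}{j}+\frac{dr}{d+1}\binom{r+d}{d}\binom{L_0-1}{j-1}\\&=\frac{d}{(d+1)L_0}\binom{r+d}d\binom{L_0}{j}(L_0+\lambda_0j).\end{aligned}$$
This is positive for $0\le j\le L_0$, that is, for $d-1\le i\le n-r$.

Let $i<n-r$. For $\lambda\ge0$ and $L=n-d-\lambda>j$ put
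$$\gamma(\lambda):=(L-j)\,\frac{L+\lambda(j+1)}{L+\lambda j}=n-d-j-\frac{\lambda(\lambda+1)\,j}{n-d+\lambda(j-1)}.$$
The formula for $p_i^*$ gives $(j+1)p^*_{i+1}=\gamma(\lambda_0)p^*_i$. The function $\gamma$ is constant for $j=0$. For $j\ge1$ it is decreasing, because $\lambda/(n-d+\lambda(j-1))$ is increasing.

Let $M$ be a maximal bad set and $x\notin M$. Then $\lambda=|V\setminus M|-1\ge\lambda_0$ and $|M|-d+1=n-d-\lambda$. By Lemmata 1 and 2, the sums $a_i$ of $f_{M,x}$ satisfy $(j+1)a_{i+1}\le\gamma(\lambda_0)a_i$ if $i<|M|$. For $i\ge|M|$ this holds as well, since $a_{i+1}=0$. By (4) we obtain $(j+1)p_{i+1}\le\gamma(\lambda_0)p_i$. As $q_i=p_i/p_i^*$ by (3), the lemma follows. $\square$

*Proof of (2).* Both $T$ and $T^*$ take values in $\{0,\dots,n-r\}$. The differences $P(T=i)-P(T^*=i)$ add up to $0$ and are nonnegative for $i<d-1$. By Lemma 3, once they are negative they stay negative. Hence their sum over $i\ge m$ is at most $0$. $\square$

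### 3.3 The Case of Equality

Let $\mathcal W$ be the set of witnesses of size $r$, and write $N:=\binom{r+d}d$.

**Lemma 4** *If equality holds in (2) for some $m$ with $d\le m\le n-r$, then $|\mathcal W|=\frac d{d+1}N$.*

*Proof* Since $P(T\ge m)=P(T^*\ge m)$, Lemma 3 gives $q_m\ge1$. So $P(T=i)\ge P(T^*=i)$ for all $i<m$. The sums over $i<m$ agree, hence $q_{m-1}=1$. Then $q_i\le1$ for all $i\ge m$, and equality of the tails forces $q_{n-r}=1$.

The bad sets of size $n-r$ are the complements of the members of $\mathcal W$. Thus $P(T=n-r)=|\mathcal W|/\binom nr$, while $P(T^*=n-r)=\frac d{d+1}N/\binom nr$. $\square$

The proof of the next lemma refines the permutation proof (cf. [13]) of Bollobás's set-pair inequality [3] by a second family of events.

**Lemma 5** *If $|\mathcal W|=\frac d{d+1}N$, then $\mathcal W$ is the set of non-blocks of a Steiner system $S(r-1,r,r+d)$ on a subset of $V$.*

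*Proof* For $r=1$ there are $d$ singleton witnesses, and any further point serves as the only block. Let $r\ge2$.

Call a set *blocking* if it meets every member of $\mathcal W$. This property depends only on the closure. For $R\in\mathcal W$ fix a minimal spanning set $B_R$ of $V\setminus R$. It has at most $d$ points, misses $R$, and meets every other member of $\mathcal W$. So $B_R+x$ is blocking for each $x\in R$. If $|B_R|=d$, then Proposition 1(a) lets us fix $b(R,x)\in B_R$ such that $B_R-b(R,x)+x$ is blocking too.

Given an order of $V$, the *stopping point* is the last point of the shortest blocking initial segment. A member of $\mathcal W$ is *alive* if it contains no point preceding the stopping point. Consider the following events.

- $E_R$: all of $B_R$ precedes all of $R$.
- $E_{R,x}$, for $|B_R|=d$ and $x\in R$: within $B_R\cup R$, the points of $B_R-b(R,x)$ come first and $x$ comes next.

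Under $E_R$, the set $R$ is the only one alive. Under $E_{R,x}$, the stopping point is $x$, the set $R$ is alive, and $E_R$ fails. Hence no $E_{R'}$ holds in that case.

Suppose that $E_{R_1,x},\dots,E_{R_k,x}$ hold together, and put $b_i=b(R_i,x)$. For $l\ne i$, the set $R_l$ meets $B_{R_i}$ but is alive, so it contains $b_i$. Since $b_i\notin R_i$, the points $x,b_1,\dots,b_k$ are distinct, and
$$R_l\supseteq\{x\}\cup\{b_i:i\ne l\}.\tag{10}$$
In particular $k\le r$. Consequently every order satisfies
$$\sum_R\mathbf 1_{E_R}+\frac1r\sum_{R,x}\mathbf 1_{E_{R,x}}\le1.\tag{11}$$

Take expectations over a random order. If $|B_R|=d$, then $P(E_R)=\frac1N$ and $P(E_{R,x})=\frac1{dN}$, so $R$ contributes $\frac{d+1}{dN}$. If $|B_R|<d$, then $R$ contributes at least $\frac{r+d}{dN}$, which is more. By our assumption on $|\mathcal W|$, all $B_R$ therefore have size $d$, and (11) is an equality for every order. We draw three consequences.

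*(A) If $x,y\in R$ are distinct and $b=b(R,x)$, then $R-y+b\in\mathcal W$ and $B_{R-y+b}=B_R-b+y$.*

Take an order that starts with $B_R-b$, followed by $x$. Then $E_{R,x}$ holds. So $r$ events $E_{R_1,x},\dots,E_{R_r,x}$ hold, with $R_1=R$, and (10) is an equality. Only the points of $B_R-b$ precede $x$, so $B_{R_i}-b_i=B_R-b$ for all $i$. Now $y=b_i$ for some $i\ge2$, and $R_i=R-y+b$.

*(B) For $x\in R$ and $s\in B_R$, we have $R-x+s\in\mathcal W$ if and only if $s\ne b(R,x)$.*

If $s=b(R,x)$, then $R-x+s$ misses the blocking set $B_R-s+x$ and is not in $\mathcal W$. Conversely, let $R-x+s\notin\mathcal W$. Take an order that starts with $V\setminus(R+s)$, followed by $x$. Then $x$ is the stopping point, $R$ is alive, and $E_R$ fails. By equality in (11), $r$ events $E_{R',x}$ hold. Each such $R'$ lies in $R+s$ and contains $x$. There are only $r$ sets of this kind, so $E_{R,x}$ holds. As $s$ comes after $x$, we get $s=b(R,x)$.

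*(C) Put $W_R:=R\cup B_R$. If $y\in R$, $s\in B_R$ and $R':=R-y+s\in\mathcal W$, then $W_{R'}=W_R$.*

It suffices to show that each $t\in B_R-s+y$ lies in $B_{R'}$. For this we find a member of $\mathcal W$ whose only point outside $R'$ is $t$. For $t=y$ take $R$. For $t\in B_R-s$ with $t\ne b(R,y)$ take $R-y+t$, using (B). For $t=b(R,y)$ choose $z\in R-y$. By (A), $R'':=R-z+t\in\mathcal W$ and $B_{R''}=B_R-t+z$. Since $R''-y+z=R-y+t\notin\mathcal W$, (B) gives $b(R'',y)=z$. By (B) again, $R''-y+s=R'-z+t$ lies in $\mathcal W$, as required.

Now fix $R_0\in\mathcal W$ and put $W:=W_{R_0}$. Call an $(r-1)$-set $Q\subseteq W$ *reached* if $Q=R-x$ for some $R\in\mathcal W$ with $W_R=W$. By (B), exactly one $r$-set between such a $Q$ and $W$ lies outside $\mathcal W$.

Let $Q=R-x$ be reached, and let $y\in Q$ and $s\in W\setminus Q$. Then $Q-y+s$ is reached as well. This is clear for $s=x$. It follows from (A) for $s=b(R,x)$, and from (B) and (C) for all other $s$. Hence all $(r-1)$-subsets of $W$ are reached, and the $r$-subsets of $W$ outside $\mathcal W$ form a Steiner system. Its $\frac d{d+1}N$ non-blocks make up all of $\mathcal W$. $\square$

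*Proof of Theorem 1.* Inequality (2) was proved in Section 3.2. The condition for equality is sufficient by Proposition 2 and necessary by Lemmata 4 and 5. $\square$

## 4 PAC Bounds with and without Homogeneous Spans

Now the $m$ training examples are drawn independently from a distribution on $X$. We assume throughout that the concepts are measurable, and that so is the set of all $(x_1,\dots,x_m,x)$ for which $x$ lies in the hypothesis computed from $x_1,\dots,x_m$.

**Definition 1** [2] An intersection-closed class of VC-dimension $d$ has *homogeneous spans* if every finite subset $Y$ of a concept can be given a spanning set $S(Y)$ with $|S(Y)|\le d$, in such a way that $S(Y)-x\subseteq S(Y-x)$ for all $x\in S(Y)$.

Let $\Delta(d,m,\varepsilon)$ be the supremum of the probability that the closure algorithm has error greater than $\varepsilon$. The supremum is taken over all intersection-closed classes of VC-dimension at most $d$, all targets and all distributions. Let $\Delta_{\rm hom}(d,m,\varepsilon)$ be the same supremum over classes with homogeneous spans. For $0\le c\le1$ put
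$$\Psi_c(m):=\sum_{i<d}\binom mi\varepsilon^i(1-\varepsilon)^{m-i}+c\binom md\varepsilon^d(1-\varepsilon)^{m-d}.$$

**Theorem 2** *For all $d$, $m$ and $\varepsilon\in(0,1)$,*
$$\Psi_{\pi_d}(m)\le\Delta(d,m,\varepsilon)\le\Psi_{d/(d+1)}(m),\qquad\text{whereas}\qquad\Delta_{\rm hom}(d,m,\varepsilon)=\Psi_0(m).$$

The expression $\Psi_0$ is the one found by Campi and Garatti [5] for convex programs with random constraints. We include the homogeneous case for comparison. Its proof reads the encoding in [2, Theorem 4] as a query strategy.

*Proof* *Upper bound on $\Delta$.* Let $x_1,x_2,\dots$ be independent examples, let $h$ be the hypothesis computed from the first $m$, and put $r=\lceil\varepsilon n\rceil$ for large $n$. By exchangeability, (2) bounds the probability that $h$ makes at least $r$ mistakes on $x_1,\dots,x_n$. If $h$ has error greater than $\varepsilon$, then almost surely it makes that many mistakes for all large $n$. As $n\to\infty$, the variable $H$ converges in distribution to a binomial variable with parameters $m$ and $\varepsilon$. Fatou's lemma gives $\Delta\le\Psi_{d/(d+1)}(m)$.

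*Upper bound on $\Delta_{\rm hom}$.* Consider a random split. We ask, one position at a time, whether it belongs to the training set. Let $I$ be the set of positive positions that have not received the answer "no", and let $X_I:=\{x_i:i\in I\}$. Call a point *confirmed* if one of its positions has received the answer "yes". As long as $S(X_I)$ contains an unconfirmed point, ask about a position in $I$ that carries this point.

By homogeneity, confirmed points stay in $S(X_I)$. So each question is preceded by at most $d-1$ positive answers. At the end $S(X_I)$ consists of training examples, so mistakes occur only at positions that received a negative answer. If there are at least $r$ mistakes, the first $r+d-1$ answers therefore include $r$ negative ones.

If fewer than $r+d-1$ questions were asked, continue with arbitrary new positions. The number of positive answers among the first $r+d-1$ is hypergeometric, however the positions are chosen, and $r$ mistakes force it to be less than $d$. The same limit as before gives $\Delta_{\rm hom}\le\Psi_0(m)$.

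*Lower bounds.* Take the class $\mathcal C_{\mathcal G}$ of Section 3.1 with $|W|=v$, $X=W+o$ and target $X$. Spread mass $\varepsilon'$ uniformly over $W$, and put the rest on $o$. Let $v\to\infty$ and $\varepsilon'\to\varepsilon$ with $\varepsilon'(1-d/v)>\varepsilon$. The error exceeds $\varepsilon$ if fewer than $d$ draws fall into $W$. It also does so if exactly $d$ draws fall into $W$ and form a member of $\mathcal G$.

For $|\mathcal G|=\operatorname{ex}(v,d)$, the total probability of these events tends to $\Psi_{\pi_d}(m)$. For $\mathcal G=\emptyset$ it tends to $\Psi_0(m)$. In the latter case the class has homogeneous spans: order $W$, and let $S(Y)$ consist of the first $\min\{d,|Y\cap W|\}$ points of $Y\cap W$. $\square$

Let $m^*$ be the least $m$ with $\Delta(d,m,\varepsilon)\le\delta$, and let $m_c$ be the least $m$ with $\Psi_c(m)\le\delta$.

**Corollary 1** *For all $\varepsilon,\delta\in(0,1)$,*
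$$m^*\le\Big\lceil\frac1\varepsilon\Big(d+\sqrt{2d\log\tfrac1\delta}+\log\tfrac1\delta\Big)\Big\rceil.$$
*If $d\ge2$ and $\frac d{d+1}\le c\le1$, then*
$$0\le m_c-m^*\le\Big\lceil\frac1\varepsilon\log\frac c{\pi_d}\Big\rceil\le1+O\Big(\frac1{d\varepsilon}\Big).$$

*Proof* For $\mu=\varepsilon m\ge d$, the Chernoff bound gives $\Psi_1(m)\le e^{d-\mu}(\mu/d)^d$, which decreases in $\mu$. Put $u=\sqrt{\frac2d\log\frac1\delta}$. At $\mu=d(1+u+u^2/2)\le de^u$ the bound is at most $e^{-du^2/2}=\delta$. This proves the first claim.

For the second, $m^*\le m_c$ by Theorem 2. Let $D$ be the time of the $d$-th success in independent trials with success probability $\varepsilon$. Then $\Psi_c(m)=E\,g_c(m-D)$, where $g_c(y)=1$ for $y<0$ and $g_c(y)=c(1-\varepsilon)^y$ for $y\ge0$. For $s=\lceil\frac1\varepsilon\log\frac c{\pi_d}\rceil$ we have $g_c(y+s)\le g_{\pi_d}(y)$ for all $y$. Hence $\Psi_c(m^*+s)\le\Psi_{\pi_d}(m^*)\le\delta$, so $m_c\le m^*+s$. The last estimate follows from (1). $\square$

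*Remark 1* By Theorem 2, $m_1$ is exactly the worst-case sample complexity of the closure algorithm for homogeneous spans in VC-dimension $d+1$. So up to $1+O(\frac1{d\varepsilon})$ examples, general classes of dimension $d$ are as hard as homogeneous classes of dimension $d+1$.

The Turán density in Theorem 2 cannot be avoided.

**Proposition 3** $\lim_{\varepsilon\to1}\Delta(d,d,\varepsilon)=\pi_d$.

*Proof* Theorem 2 gives $\Delta(d,d,\varepsilon)\ge\pi_d$. For the converse, draw $v$ independent examples. Let $\mathcal G$ be the family of those $d$-sets of positions whose hypothesis has error greater than $\varepsilon$. By Proposition 1(a), among any $d+1$ examples one is classified correctly by the hypothesis computed from the other $d$. So a given $(d+1)$-set has all its $d$-subsets in $\mathcal G$ with probability at most $(d+1)(1-\varepsilon)$.

Deleting one member of $\mathcal G$ from each such set leaves a clique-free family. Taking expectations, we get
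$$\binom vd\Delta(d,d,\varepsilon)\le\operatorname{ex}(v,d)+\binom v{d+1}(d+1)(1-\varepsilon).$$
Let $\varepsilon\to1$ and then $v\to\infty$. $\square$

## 5 Final Remarks

Theorem 1 identifies the worst case for random splits whenever a Steiner system $S(r-1,r,r+d)$ exists, and shows that (2) is strict for $d\le m\le n-r$ otherwise. For the remaining parameters, the classes $\mathcal C_{\mathcal G}$ suggest that the true coefficient of $P(H=d)$ is $\operatorname{ex}(r+d,d)/\binom{r+d}d$. For $m=n-r$ this was conjectured by Frankl and Pach [8].

If the suggestion is correct for all $m$, then $\Delta(d,m,\varepsilon)=\Psi_{\pi_d}(m)$. We have not proved this even for $d=2$, where the coefficient lies between $\frac12$ and $\frac23$. One source of loss is Lemma 1(ii), which uses only $|J(Y)|\ge1$. That suffices for Steiner systems, but not for large $r$.

## References

1. Alon, N., & Kalai, G. (1985). A Simple Proof of the Upper Bound Theorem. *European J. Combin.*, 6:3, 211–214.
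2. Auer, P., & Ortner, R. (2007). A New PAC Bound for Intersection-Closed Concept Classes. *Machine Learning*, 66:2-3, 151–163.
3. Bollobás, B. (1965). On Generalized Graphs. *Acta Math. Acad. Sci. Hungar.*, 16, 447–452.
4. Bousquet, O., Hanneke, S., Moran, S., & Zhivotovskiy, N. (2020). Proper Learning, Helly Number, and an Optimal SVM Bound. *Proceedings of COLT 2020*, PMLR 125.
5. Campi, M.C., & Garatti, S. (2008). The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs. *SIAM J. Optim.*, 19:3, 1211–1230.
6. Campi, M.C., & Garatti, S. (2023). Compression, Generalization and Learning. *J. Mach. Learn. Res.*, 24. arXiv:2301.12767.
7. Darnstädt, M. (2015). The Optimal PAC Bound for Intersection-Closed Concept Classes. *Inf. Process. Lett.*, 115:4, 458–461.
8. Frankl, P., & Pach, J. (1984). On Disjointly Representable Sets. *Combinatorica*, 4, 39–45.
9. Füredi, Z., & Tuza, Z. (1985). Hypergraphs without a Large Star. *Discrete Math.*, 55, 317–321.
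10. Gärtner, B., & Welzl, E. (2001). A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization. *Discrete Comput. Geom.*, 25, 569–590.
11. Hanneke, S. (2016). Refined Error Bounds for Several Learning Algorithms. *J. Mach. Learn. Res.*, 17. arXiv:1512.07146.
12. Helmbold, D., Sloan, R., & Warmuth, M. (1990). Learning Nested Differences of Intersection-Closed Concept Classes. *Machine Learning*, 5, 165–196.
13. Katona, G.O.H. (1974). Solution of a Problem of A. Ehrenfeucht and J. Mycielski. *J. Combin. Theory Ser. A*, 17, 265–266.
14. Keevash, P. (2014). The Existence of Designs. arXiv:1401.3665.
15. Pikhurko, O. (2025). Constructions of Turán Systems That Are Tight up to a Multiplicative Constant. *Adv. Math.*, 464. arXiv:2406.07443.
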